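# Flattening Ollivier-Ricci Curvature Creates Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-based rewiring moves the Ollivier-Ricci curvature of a graph towards zero in order to remove the bottlenecks that obstruct message passing. We prove that on a wide class of inputs, reaching this target has the opposite effect. If the input is locally tree-like, every short-range rewiring with curvature at least $-\varepsilon$ has spectral gap at most $9\varepsilon^{2/3}+o(1)$, unless it concentrates its weight in one small region. If edges are only added, a single input edge that lies on a cycle but on no short one is enough, and in this case the exponent $2/3$ is optimal. The bound does not depend on the degrees, the edge weights, the number of edges changed or the number of virtual nodes. The proof runs a one-channel graph neural network with a staircase activation. It also yields a degree-free vanishing theorem for $\ell^p$-cohomology, which extends the obstruction to infinite planar and hyperbolic inputs.

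## 1. Introduction

Graph neural networks (GNNs) pass messages along edges, so the geometry of the graph limits what they can compute. Nguyen et al. (2023) related two such limits to the Ollivier-Ricci curvature: strongly positive edges promote over-smoothing, and strongly negative edges are local bottlenecks that promote over-squashing. Their Batch Ollivier-Ricci Flow (BORF) accordingly edits the graph, between nearby nodes, so as to shrink both ends of the curvature range. Their over-squashing estimate concerns two layers around one edge, and they left a general treatment open.

The global question behind this program is whether a graph whose curvature has been flattened is free of bottlenecks. Salez (2022) showed that, once a degree bound is fixed, large graphs with curvature close enough to non-negative are poor expanders. This does not settle the question, because rewiring raises the degrees and "close enough" depends on them. In fact, for every $\varepsilon>0$ there are bounded-degree graphs of unbounded size with all curvatures in $[-\varepsilon,0]$ and spectral gap at least $1-\varepsilon$ (Proposition 4.5). Thus the graphs that curvature rewiring aims for exist. We show that short-range edits cannot reach them from typical sparse inputs, however many edits are made.

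**Contribution.** This paper has three main results.

1. We prove that a rewiring of range $r$ with curvature at least $-\varepsilon$ has spectral gap at most $\max\{9\varepsilon^{2/3},\,54r/L\}$, under either of two mild conditions on the input (Theorem 4.3). Here $L$ is a length scale of the input, of order $\log n$ for random regular graphs.
2. We show that the exponent $2/3$ in this theorem is optimal, even for simple unweighted graphs (Theorem 4.6).
3. We prove a bound of the same order for infinite bounded-degree inputs with non-zero first $\ell^p$-cohomology (Theorem 4.7). It holds, for example, uniformly over all finite generating sets of a hyperbolic group.

**Organization.** Section 2 reviews earlier results and Section 3 fixes the setting. The theorems are stated in Section 4 and applied to BORF in Section 5. Section 6 discusses what remains open. All proofs are in Appendix A.

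**Notation.** The input $G$ is a connected simple graph with distance $d_G$. The rewired graph is $H$, with node set $V$ and hop distance $d$. We write $x\sim y$ for distinct adjacent nodes of $H$, and $t_+=\max\{t,0\}$. Balls are closed.

## 2. Related Work

**Over-squashing and rewiring:** Alon & Yahav (2021) attributed the failure of GNNs on long-range tasks to bottlenecks. Topping et al. (2022) and Nguyen et al. (2023) respond by raising negative curvature, while Karhadkar et al. (2023) raise the spectral gap. The two aims agree in positive curvature, since curvature at least $\delta>0$ forces a gap of at least $\delta$ (Ollivier, 2009). We show that they conflict just below zero.

**Curvature and expansion:** The closest result on finite graphs is that of Salez (2022), which Deac et al. (2022) brought to the study of GNNs. For non-negative curvature it was made quantitative by Münch & Salez (2023) and strengthened to polynomial volume growth by Bai et al. (2026). The constants in these results depend on the degree. Proposition 4.5 shows that Salez's theorem has no degree-free form for general graphs.

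**Curvature and topology:** Hua & Münch (2021) proved that a non-negatively curved graph with two ends of infinite volume is recurrent. This is the closest predecessor of Proposition 4.2, whose Riemannian counterpart is the work of Li & Wang (2001). Hehl & Münch (2025) bound the first Betti number under non-negative curvature. The usual Riemannian arguments rest on a pointwise gradient estimate, which a lower bound on Ollivier-Ricci curvature does not supply (see Münch, 2023, Corollary 4.2). Lemma 4.1 is our replacement.

**Borrowed techniques:** Alternating diffusion with thresholding is an idea of Merriman et al. (1994). Truncating a diffusion to keep its support small appears in Spielman & Teng (2013). Curvature-preserving covers were used by Kempton et al. (2021), and deducing volume growth from a gap goes back to Alon & Milman (1985).

## 3. Preliminaries

### 3.1 Message Passing on Weighted Graphs

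A *weighted graph* $H$ is a connected, locally finite graph with at least two nodes and symmetric positive edge weights $w(x,y)$. Self-loops are allowed. Put
$$m(x)=\sum_y w(x,y),\qquad P(x,y)=\frac{w(x,y)}{m(x)}.$$
A message passing network with mean aggregation updates its features by
$$\mathbf X^{k+1}_x=\phi_k\Big(\sum_y P(x,y)\,\psi_k(\mathbf X^k_y)\Big).\tag{1}$$

### 3.2 Bottlenecks and the Spectral Gap

Norms and inner products of functions on $V$ are those of $\ell^2(m)$. The Dirichlet energy is
$$\mathcal E(g)=\tfrac12\sum_{x,y}w(x,y)\,(g(x)-g(y))^2=\langle g,(I-P)g\rangle .$$
For finite $H$, let $\nu=m/m(V)$. The *spectral gap* $\gamma=\gamma(H)\le 2$ is the largest constant with $\mathcal E(g)\ge\gamma\min_c\|g-c\|^2$ for all $g$. By Cauchy-Schwarz,
$$\mathcal E(g)\ge\gamma\,(1-\nu(S))\,\|g\|^2\qquad\text{if $g$ vanishes outside $S$.}\tag{2}$$
For infinite $H$, the corresponding quantity is $\lambda_0(H)=1-\|P\|$.

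### 3.3 Ollivier-Ricci Curvature

The curvature of an edge $x\sim y$ is
$$\kappa(x,y)=1-W_1\big(P(x,\cdot),P(y,\cdot)\big),$$
where $W_1$ is the Wasserstein distance for $d$. On simple unweighted graphs this is the curvature used by Nguyen et al. (2023). Self-loops give the lazy variants. We write $\kappa\ge-\varepsilon$ if this bound holds on every edge. In that case
$$f\text{ is $1$-Lipschitz}\ \Longrightarrow\ Pf\text{ is $(1+\varepsilon)$-Lipschitz}.\tag{3}$$

### 3.4 Rewirings and Local Bridges

Let $r\ge1$ be an integer. A *rewiring of $G$ of range $r$* is a weighted graph $H$ with a surjective *anchor map* $a:V\to V(G)$ such that
$$d_G(a(x),a(y))\le r\qquad\text{whenever }x\sim y.$$
For ordinary rewiring, $a$ is the identity. General anchors allow virtual nodes. No edge of $G$ has to be kept. When $H$ is finite, the *mass* of a set $W\subset V(G)$ is $\nu(a^{-1}(W))$.

Adapting a term of Granovetter (1973), we call an edge of $G$ a *local bridge* if it lies on no cycle of length at most $5r$. Let $\rho(u,v)$ be the least number of local bridges on a path from $u$ to $v$. This is a pseudometric with $\rho\le d_G$.

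For each edge of $H$, fix a shortest path of $G$ between the anchors of its endpoints, called its *route*. We say that $H$ *winds around* an edge $e$ of $G$ if the route of some closed walk of $H$ crosses $e$ more often in one direction than in the other. If $H$ is obtained by adding edges to $G$, then it winds around every edge that lies on a cycle of $G$.

## 4. Analysis of Almost Flat Rewirings

### 4.1 A Staircase Network

Fix an integer $j\ge3$ and put $\eta=9/(8j^2)$. Let $\theta:\mathbb R\to\mathbb R$ be the continuous function that equals $n$ on $[n-\eta,n+\eta]$ for every integer $n$ and is affine between these intervals. Define
$$Tf=\theta\Big(\frac{Pf}{1+j^{-3}}\Big),\qquad \Phi(s)=\cos\frac{\pi s}{2j}.$$
The map $T$ is a one-channel layer of the form (1). Let $\mathcal F$ be the set of $1$-Lipschitz functions $V\to[-j,j]$. We think of $f\in\mathcal F$ as two phases, $\{f=j\}$ and $\{f=-j\}$, separated by an interface on which $\Phi(f)>0$.

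**Lemma 4.1.** *Suppose that $\kappa\ge-j^{-3}$, and let $f\in\mathcal F$.*

*(a) We have $Tf\in\mathcal F$ and $|Tf-f|\le2$. If $|f|=j$ at $x$ and at all its neighbors, then $Tf(x)=f(x)$.*

*(b) At every node, $(1-3.9\,j^{-2})\,\Phi(Tf)\le P\,\Phi(f)$.*

*(c) Wherever $\Phi(Tf)>0$, we have $P\,\Phi(f)\ge 1/(10j^3)$.*

Rescaling by $1+j^{-3}$ restores the Lipschitz constant, but on its own it would pull both phases into the interface. The staircase returns them to $\pm j$. Although its slope exceeds $1$, it preserves $1$-Lipschitz functions, because it is monotone and commutes with integer shifts. In this way the global estimate (3) becomes the pointwise estimate (b), with no dependence on the degree.

On a good expander, (b) forces a small interface to die out. When topology keeps the interface alive, some small set must trap the random walk. For $U\subset V$, let $\partial U$ be the set of nodes of $U$ with a neighbor outside $U$.

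**Proposition 4.2.** *Let $H$ be a weighted graph with $\inf m>0$ and $\kappa\ge-j^{-3}$. Suppose that $U$ and $V\setminus U$ are infinite and $\partial U$ is finite. Put $A=\{x:d(x,\partial U)<j\}$. Then there is a non-zero function $g\ge0$ with finite support $S$ such that*
$$Pg\ge(1-4j^{-2})\,g\qquad\text{and}\qquad m(S)\le200\,j^6\,m(A).$$

### 4.2 Almost Non-negative Curvature and the Spectral Gap

Our main theorem follows by applying Proposition 4.2 to a cover of the rewired graph.

**Theorem 4.3.** *Let $H$ be a finite rewiring of $G$ of range $r$ with $\kappa\ge-\varepsilon$, where $\varepsilon\ge0$. Let $L>0$, and assume one of the following.*

*(i) $H$ winds around some local bridge, and the $d_G$-ball of radius $L$ about one of its endpoints has mass at most $1/2$.*

*(ii) Every $\rho$-ball of radius $L$ has mass at most $1/2$.*

*Then*
$$\gamma(H)\le\max\Big\{9\,\varepsilon^{2/3},\ \frac{54\,r}{L}\Big\}.$$

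Equivalently, a rewiring with gap $\gamma>54r/L$ must contain an edge of curvature at most $-\gamma^{3/2}/27$. Condition (i) concerns just one edge of the input. Condition (ii) places no restriction on deletions, and it covers locally tree-like graphs.

**Corollary 4.4.** *Suppose that every ball of radius $R$ in $G$ contains at most one cycle. Let $H$ be a finite rewiring of range $r$ with $\kappa\ge-\varepsilon$, for which every $d_G$-ball of radius $R/2$ has mass at most $1/2$. Then*
$$\gamma(H)\le\max\{9\varepsilon^{2/3},\,216\,r/R\}.$$

### 4.3 Optimality

Curvature alone does not bound the gap. The following graphs are the 1-skeleta of Ramanujan cubical complexes of the kind built by Jordan & Livné (2000).

**Proposition 4.5.** *For every $\varepsilon\in(0,1)$ there are an integer $D$ and arbitrarily large simple $D$-regular graphs with $\gamma\ge1-\varepsilon$ and $-2\varepsilon\le\kappa\le0$. Moreover, for every edge $xy$, at least $(1-\varepsilon)D$ neighbors of $x$ can be matched along edges to distinct neighbors of $y$.*

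Attaching a suitably shaped handle to these graphs shows that the exponent in Theorem 4.3 cannot be raised.

**Theorem 4.6.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large integer $j$ and every $L$, there are a graph $G$ and a simple unweighted rewiring $H$ of range $3$, obtained by adding edges to $G$, such that condition (i) holds and*
$$\kappa\ge-5j^{-3},\qquad\gamma(H)\ge c\,j^{-2}.$$

The exponent comes from a balance of two rates. The walk diffuses out of a handle of length $j$ at rate $j^{-2}$. Along the handle, curvature $-\varepsilon$ lets an outward drift of size $\varepsilon j$ build up, and this drift limits the speed of the walk beyond the handle. The two rates agree when $j=\varepsilon^{-1/3}$.

### 4.4 Inputs Without Local Bridges

The staircase network can be run on all level sets of a function at once, which removes the need for a finite cut. An infinite graph $G$ has *non-zero first $\ell^p$-cohomology* if some function $h$ satisfies $\sum_{uv\in E(G)}|h(u)-h(v)|^p<\infty$ while $h-c\notin\ell^p$ for every constant $c$.

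**Theorem 4.7.** *Let $2\le p<\infty$, and let $G$ be an infinite bounded-degree graph with non-zero first $\ell^p$-cohomology. Let $H$ be a rewiring of any finite range, with boundedly many nodes per anchor and $0<\inf m\le\sup m<\infty$. If $\kappa\ge-\varepsilon$ with $\varepsilon>0$, then*
$$\lambda_0(H)\le5p\,\varepsilon^{2/3}.$$

The cohomological hypothesis holds with $p=2$ for transient planar graphs of bounded degree (Benjamini & Schramm, 1996) and for Cayley graphs of groups with positive first $\ell^2$-Betti number (Bekka & Valette, 1997). It holds for large $p$ for Cayley graphs of non-elementary hyperbolic groups (Bourdon & Pajot, 2003). For all these groups, the bound applies to every random walk with a symmetric, finitely supported, generating step distribution.

## 5. Consequences for BORF

An edge added by BORF joins a neighbor of $u$ to a neighbor of $v$, for some current edge $uv$. Each batch therefore at most triples the range. After $N$ batches the range is at most $3^N$, however many edges are added or removed. The experiments of Nguyen et al. (2023) use $N\le4$.

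**Corollary 5.1.** *Fix $D\ge3$. Let $G$ be a uniformly random $D$-regular graph on $n$ nodes, and put $R=\lfloor\frac15\log_{D-1}n\rfloor$. With probability tending to $1$, every unweighted rewiring $H$ on the same nodes, of any range $r$ and with $\kappa\ge-\varepsilon$, satisfies*
$$\gamma(H)\le\max\{9\varepsilon^{2/3},\,216\,r/R\}.$$
*This applies with $r=3^N$ to every connected output of BORF. It also holds with weights and virtual nodes if no node of $G$ has mass above $n^{-1/2}$.*

The input itself has gap at least $1-2\sqrt{D-1}/D-o(1)$ with high probability (Friedman, 2008). Hence a rewiring of range $o(\log n)$ that drives $\varepsilon$ to zero turns an expander into a graph with vanishing gap. Adding self-loops afterwards can only lower the gap. The standard effect of a small gap on message passing is as follows.

**Proposition 5.2.** *Every finite weighted graph has a set $U$ with $0<\nu(U)\le1/2$ and the following property. Let the maps $\phi_k,\psi_k$ in (1) be $1$-Lipschitz. If two inputs $\mathbf X^0,\mathbf Y^0$ agree on $U$ and differ by at most $1$ at every other node, then*
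$$\sum_{x\in U}\frac{m(x)}{m(U)}\,\big|\mathbf X^k_x-\mathbf Y^k_x\big|\le k\sqrt{2\gamma}.$$

When $r/L$ is negligible, Theorem 4.3 therefore gives a set that needs depth of order at least $\varepsilon^{-1/3}$ to respond to all the rest of the graph combined. In the original expander, one averaging layer gives every set of mass at most $1/2$ a constant share of outside information.

## 6. Conclusion

On tree-like, planar and hyperbolic inputs of the kinds above, a short-range rewiring can expand well only if it keeps some negative curvature. Higher degrees, weights and virtual nodes do not remove this constraint. For such inputs, flat curvature and the absence of global bottlenecks are competing objectives.

**Limitations.** The theorems concern the minimum curvature over all edges and are informative only for $\varepsilon<1/27$. They do not contradict the accuracy gains reported for moderate amounts of rewiring.

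The exponent is shown to be optimal under condition (i) only. For a tree-like $D$-regular expander $G$, the Cartesian product with a clique on $s\ge2D$ nodes has $\kappa\ge-\varepsilon$ and gap $\varepsilon\gamma(G)/2$, where $\varepsilon=2D/(D+s-1)$. So under condition (ii) the best exponent lies between $2/3$ and $1$, and we have not determined it.

## A. Proofs

For $U\subset V$, let $f_U$ equal $\min\{j,d(\cdot,\partial U)\}$ on $U$ and $-\min\{j,d(\cdot,\partial U)\}$ outside $U$, with $d(\cdot,\emptyset)=\infty$. On an edge leaving $U$ its values are $0$ and $-1$, so $f_U\in\mathcal F$.

### A.1 Proof of Lemma 4.1

The function $\theta$ is odd and non-decreasing. It satisfies $\theta(t+1)=\theta(t)+1$, $|\theta(t)-t|\le\eta$, and
$$\theta(t)\le\frac{(t-\eta)_+}{1-2\eta}\qquad(t\ge0).\tag{4}$$

**Part (a).** By (3), the function $Pf/(1+j^{-3})$ is $1$-Lipschitz. If $s\le t+1$, then $\theta(s)\le\theta(t)+1$. Hence $Tf$ changes by at most $1$ along each edge. Since $\theta(\pm j)=\pm j$, we get $Tf\in\mathcal F$.

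Averaging, rescaling and applying $\theta$ move the value at a node by at most $1$, $j^{-2}$ and $\eta$, respectively. The sum is at most $2$. If $|f|=j$ at $x$ and its neighbors, then $f$ is constant there and $Pf(x)=f(x)$. Rescaling moves this value by less than $\eta$, so $\theta$ restores it.

**Parts (b) and (c).** Fix $x$, and put $u=Pf(x)$ and $\xi=\pi/(2j)$. Replacing $f$ by $-f$ if necessary, assume $u\ge0$.

We first treat the averaging. All values of $f$ on the support of $P(x,\cdot)$ lie in
$$[\alpha,\beta]=[f(x)-1,f(x)+1]\cap[-j,j].$$
Let $\ell$ be the affine function that agrees with $\Phi$ at $\alpha$ and $\beta$. Since $\Phi$ is concave on $[-j,j]$, we have $P\Phi(f)(x)\ge\ell(u)$. Put $t=\xi(\beta-\alpha)\in(0,\pi/j]$. As $\Phi(\alpha),\Phi(\beta)\ge0$,
$$\Phi(u)\sin t=\Phi(\alpha)\sin\big(\xi(\beta-u)\big)+\Phi(\beta)\sin\big(\xi(u-\alpha)\big)\le t\,\ell(u).$$
Using $\sin t\ge t-t^3/6$, we obtain
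$$P\Phi(f)(x)\ge\Big(1-\frac{\pi^2}{6j^2}\Big)\Phi(u).\tag{5}$$

We next treat the activation. Put $z=j-u$ and $z'=j-Tf(x)$, both in $[0,j]$. By the symmetries of $\theta$ and (4),
$$z'=\theta\Big(j-\frac{u}{1+j^{-3}}\Big)\le\theta(z+j^{-2})\le\frac{\big(z-\frac1{8j^2}\big)_+}{1-2\eta}.\tag{6}$$
We have $\Phi(u)=\sin\xi z$ and $\Phi(Tf(x))=\sin\xi z'$. On $(0,j]$, the function $\sin\xi z$ increases and $(\sin\xi z)/z$ decreases. Therefore (6) gives $(1-2\eta)\Phi(Tf(x))\le\Phi(u)$. Together with (5) and $\pi^2/6+9/4<3.9$, this proves (b).

If $\Phi(Tf(x))>0$, then (6) forces $z>1/(8j^2)$. Hence $\Phi(u)\ge z/j>1/(8j^3)$. The factor in (5) is at least $1-\pi^2/54>4/5$, which proves (c). ∎

### A.2 Proof of Proposition 4.2

Put $f_k=T^kf_U$, $g_k=\Phi(f_k)$ and $A_k=\{g_k>0\}$. Then $A_0=A$ and $\|g_0\|^2\le m(A)$.

By Lemma 4.1(a), $f_{k+1}$ differs from $f_k$ only on $A_k$ and its neighbors. So every $A_k$ is finite, and every $f_k$ takes each of the values $\pm j$ infinitely often. Since $H$ is connected and $f_k$ is $1$-Lipschitz, some node has $|f_k|\le1$. There $g_k\ge1/2$, and so
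$$\|g_k\|^2\ge\tfrac14\inf m\qquad\text{for all }k.\tag{7}$$

For finite $S$, the operator $P_S=\mathbf 1_SP\mathbf 1_S$ is self-adjoint with non-negative entries. By Perron-Frobenius, its norm is an eigenvalue with an eigenvector $g\ge0$. Extended by zero, this eigenvector satisfies $Pg\ge\|P_S\|g$. Suppose the proposition fails. Then $\|P_S\|<1-4j^{-2}$ whenever $m(S)\le200j^6m(A)$.

We show by induction that $\|g_k\|\le\|g_0\|$ and $m(A_k)\le100j^6m(A)$. Given these bounds for $k$, Lemma 4.1(c) yields
$$m(A_{k+1})\le100j^6\|Pg_k\|^2\le100j^6m(A).$$
Hence $S=A_k\cup A_{k+1}$ satisfies $\|P_S\|<1-4j^{-2}$. Both $g_k$ and $g_{k+1}$ are supported in $S$, so Lemma 4.1(b) gives
$$\|g_{k+1}\|\le\frac{\|P_Sg_k\|}{1-3.9j^{-2}}\le\frac{j^2-4}{j^2-3.9}\,\|g_k\|.$$
This completes the induction and shows that $\|g_k\|\to0$, contradicting (7). ∎

### A.3 Proof of Theorem 4.3

Put $\delta=\max\{\varepsilon^{2/3},6r/L\}$. We must show that $\gamma\le9\delta$.

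For an oriented local bridge $e$ and an edge $x\sim y$, let $\omega_e(x,y)\in\{-1,0,1\}$ be the signed number of times the route from $x$ to $y$ crosses $e$. Put $\omega_e(x,x)=0$. We claim that
$$\omega_e\text{ sums to zero along every closed walk of $H$ of length at most }5.\tag{8}$$
Indeed, the route of such a walk uses at most $5r$ edges of $G$. If it uses $e$, then $e$ is a cut edge of the subgraph formed by these edges, so the crossings cancel.

**Case (i).** Let $e$ be the given local bridge, $v$ the given endpoint, and $\omega=\omega_e$. Put $N_t=\{x:d_G(a(x),v)\le t\}$, so that $\nu(N_L)\le1/2$.

If $\delta\ge2/9$, then $\gamma\le2\le9\delta$. If $1/9<\delta<2/9$, then $L>r$, so a node anchored at $v$ and a node outside $N_L$ are non-adjacent. A mean-zero function supported on these two nodes shows that $\gamma\le1\le9\delta$.

Now let $\delta\le1/9$ and $j=\lfloor\delta^{-1/2}\rfloor\ge3$. Then $\kappa\ge-j^{-3}$, $L\ge6j^2r$ and $5j^{-2}\le5(4/3)^2\delta\le9\delta$. Suppose for a contradiction that $\gamma>5j^{-2}$.

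*Step 1: the neighborhood of $e$ has small mass.* For $t\ge0$ with $t+jr\le L$, consider
$$g(x)=\min\Big\{1,\ \frac{\big(t+jr-d_G(a(x),v)\big)_+}{jr}\Big\}.$$
This function equals $1$ on $N_t$, vanishes outside $N_{t+jr}$, and changes by at most $1/j$ along each edge. By (2),
$$\tfrac\gamma2\,m(N_t)\le\mathcal E(g)\le j^{-2}\,m(N_{t+jr}).$$
Thus $\nu(N_t)\le\frac25\nu(N_{t+jr})$. Applying this for $t=jr,2jr,\dots,(6j-1)jr$ gives
$$\nu(N_{jr})\le\tfrac12\big(\tfrac25\big)^{6j-1}\le\frac1{2000j^7}.\tag{9}$$
The last inequality holds for $j=3$ and persists because $(5/2)^6>(4/3)^7$.

*Step 2: a cover with the same curvature bound.* On $V\times\mathbb Z$, join $(x,i)$ to $(y,i+\omega(x,y))$ with weight $w(x,y)$. Let $\tilde H$ be a connected component. The node $(x,i)$ has measure $\tilde m(x,i)=m(x)$, and its random walk step is the lift of $P(x,\cdot)$.

Fix an edge of $\tilde H$ over $x\sim y$. Let $x'$ and $y'$ lie in the supports of $P(x,\cdot)$ and $P(y,\cdot)$. Their lifts are at distance at most $3$. If $d(x',y')\le2$, then a shortest path between them closes the walk $x',x,y,y'$ to a closed walk of length at most $5$. By (8), that path lifts to a path between the two lifts. In both cases the lifts are at distance at most $d(x',y')$. Lifting an optimal coupling shows that $\tilde H$ has $\kappa\ge-j^{-3}$.

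*Step 3: a trap.* Since $H$ winds around $e$, the coordinate $i$ is unbounded above and below on $\tilde H$. So $U=\{(x,i)\in\tilde H:i\ge1\}$ and its complement are infinite.

Every node of $\partial U$ has the form $(x,1)$, where $x$ is an endpoint of an edge routed through $e$. In particular $x\in N_r$. The set $A$ of Proposition 4.2 therefore lies in $N_{jr}\times\{i:|i-1|<j\}$. That proposition and (9) give a non-zero $\tilde g\ge0$ with $\tilde P\tilde g\ge(1-4j^{-2})\tilde g$, whose finite support has measure at most
$$400j^7\,m(N_{jr})\le m(V)/5.$$

Extend $\tilde g$ by zero to $V\times\mathbb Z$ and put $g(x)=\sum_i\tilde g(x,i)$. Summing over $i$ gives $Pg\ge(1-4j^{-2})g$, so $\mathcal E(g)\le4j^{-2}\|g\|^2$. The support of $g$ has $\nu$-measure at most $1/5$. By (2), $\gamma\le5j^{-2}$, a contradiction.

**Case (ii).** Every $d_G$-ball lies in the $\rho$-ball with the same center and radius. So if $H$ winds around some local bridge, case (i) applies.

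Otherwise each $\omega_e$ sums to zero along all closed walks. Hence there are functions $F_e:V\to\mathbb Z$ with $\omega_e(x,y)=F_e(y)-F_e(x)$. Put
$$\Delta(x,y)=\sum_e\big(F_e(y)-F_e(x)\big)^2,$$
where each local bridge is counted with one orientation. If $x\sim y$, then $\Delta(x,y)\le r$.

For general $x,y$ with $a(x)\ne a(y)$, the route of a walk from $x$ to $y$ defines an integer unit flow in $G$ from $a(x)$ to $a(y)$. Its value on a local bridge $e$ is $F_e(y)-F_e(x)$. Such a flow is at least $1$ along some path from $a(x)$ to $a(y)$. Therefore $\Delta(x,y)\ge\rho(a(x),a(y))$ for all $x,y$.

Summing the definition of $\gamma$ over the functions $F_e$, and using (ii), we get
$$\frac r2\ \ge\ \frac1{m(V)}\sum_e\mathcal E(F_e)\ \ge\ \frac\gamma2\sum_{x,y}\nu(x)\nu(y)\,\Delta(x,y)\ \ge\ \frac{\gamma L}4 .$$
Hence $\gamma\le2r/L\le9\delta$. ∎

### A.4 Proof of Corollary 4.4

If $20r>R$, the bound exceeds $2$. Assume $20r\le R$. Take a path from $u$ to a node $v$ with $d_G(u,v)>R/2$, and consider its first $\lfloor R/2\rfloor+1$ edges.

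A cycle of length at most $5r\le R/4$ through one of these edges lies within distance $R/2+1+R/8\le R$ of $u$. There is at most one such cycle, so more than $R/4$ of these edges are local bridges. Hence the $\rho$-ball of radius $R/4$ about $u$ lies in the $d_G$-ball of radius $R/2$. Apply Theorem 4.3(ii) with $L=R/4$. ∎

### A.5 Proof of Proposition 4.5

For a prime $p\equiv1\pmod4$, let $S_p$ be the set of the $p+1$ integer quaternions of norm $p$ with positive odd real part. It is closed under conjugation $s\mapsto\bar s$. We use two known facts.

- **Factorization** (see Mozes, 1995). Let $p\ne p'$ be such primes, $s\in S_p$ and $t\in S_{p'}$. The pair $(s,t)$ is determined by $\pm st$, and $st=\pm t's'$ for some $t'\in S_{p'}$ and $s'\in S_p$.
- **Ramanujan bound** (Lubotzky et al., 1988). Let $q\equiv1\pmod 4$ be a sufficiently large prime modulo which $p$ is a square. Identify the quaternions modulo $q$ with $2\times2$ matrices. Then $S_p$ maps to a symmetric generating set of $\mathrm{PSL}_2(\mathbb F_q)$, whose adjacency operator has norm at most $2\sqrt p$ on mean-zero functions.

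Let $\mathcal P$ be the set of primes $p\equiv1\pmod4$ in $[M,2M]$. Its size tends to infinity with $M$, so we can fix $M$ with $2/\sqrt M\le\varepsilon$ and $2/|\mathcal P|\le\varepsilon$. Take a large prime $q\equiv1$ modulo $4\prod_{p\in\mathcal P}p$. By quadratic reciprocity, every $p\in\mathcal P$ is a square modulo $q$. Let $Z$ be the Cayley graph of $\mathrm{PSL}_2(\mathbb F_q)$ with generators $\bigcup_{p\in\mathcal P}S_p$.

No two of these quaternions are proportional. No product of one or three of them is real, since its norm is not a square. For large $q$ these facts persist modulo $q$. So $Z$ is simple and triangle-free, of degree $D=\sum_{p\in\mathcal P}(p+1)$. Adjacent nodes have no common neighbor, so $\kappa\le0$. Summing the Ramanujan bounds gives $\gamma\ge1-2/\sqrt M$.

Consider an edge from $g$ to $gs$ with $s\in S_p$. For $p'\neq p$ and $t\in S_{p'}$, write $st=\pm t's'$. The neighbor $gst=gt's'$ of $gs$ is adjacent to the neighbor $gt'$ of $g$. The identity $t\,\overline{s'}=\pm\bar s\,t'$ and uniqueness of factorization show that $t\mapsto t'$ is injective.

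This matches all but $p+1\le2D/|\mathcal P|\le\varepsilon D$ neighbors. The remaining mass travels distance at most $3$, so $W_1\le1+2\varepsilon$. ∎

### A.6 Proof of Theorem 4.6

Put $\varepsilon=j^{-3}$. We build a weighted graph and then remove its weights. Implied constants in Step 2 are absolute.

*Step 1: a weighted skeleton.* Take a graph $Z$ from Proposition 4.5 for this $\varepsilon$. Join two distinct nodes $o_-,o_+$ of $Z$ by a new path, the *handle*. Label its nodes $-j,\dots,j$, where $\pm j=o_\pm$. For $0\le i\le j$ put
$$q_i=\min\{\tfrac1{10},\ \varepsilon(3/2)^{j-i}\},\qquad p_i=q_i+\varepsilon i.$$
Define a Markov kernel $K$ as follows.

- From $\pm i$ with $0<i<j$, step away from $0$ with probability $p_i$ and towards $0$ with probability $q_i$.
- From $0$, step to each side with probability $p_0=q_0$.
- From a node of $Z$, step to a uniformly chosen $Z$-neighbor with probability $p_j$. From $o_\pm$, also step into the handle with probability $q_j=\varepsilon$.
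- Otherwise stay put.

For large $j$ we have $K(x,x)\ge3/4$ everywhere. The kernel is reversible for the measure $m$ that equals $1$ on $Z$ and $m_i$ at $\pm i$, where
$$m_j=1,\qquad c_i:=m_ip_i=m_{i+1}q_{i+1}\quad(0\le i<j).$$
Give the skeleton the weights $w(x,y)=m(x)K(x,y)$.

*Step 2: its gap.* Let $b$ be the least index with $q_b\le\varepsilon b$. For large $j$ we have $j/2+1\le b<j$. The ratio $c_i/c_{i-1}=p_i/q_i$ is always at least $1$, and it is at least $2$ for $i\ge b$. Since $q_{b-1}>1/(2j^2)$,
$$\frac1{p_l}\le10+2j^2(2/3)^{b-1-l}\quad(l<b),\qquad\frac1{p_l}\le2j^2\quad(l\ge b).$$
Put $M_i=\sum_{l=0}^{i}m_l=\sum_{l=0}^{i}c_l/p_l$. For $0\le i<j$ it follows that
$$\frac{M_i}{c_i}\le10j+10j^2(2/3)^{(b-1-i)_+},\qquad c_i\sum_{l=i}^{j-1}\frac1{c_l}\le(b-i)_++2.$$
Hence $B:=\max_{i<j}M_i\sum_{l=i}^{j-1}1/c_l=O(j^2)$. Also $M_{j-1}=O(j^2\varepsilon)\le1$, because $c_{j-1}=\varepsilon$.

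The discrete Hardy inequality (Miclo, 1999) states that
$$\sum_{i=0}^{j-1}m_i\,(g(i)-g(j))^2\le4B\sum_{i=0}^{j-1}c_i\,(g(i+1)-g(i))^2.$$
Apply it to both halves of the handle, and let $\bar g$ be the mean of $g$ on $Z$. This gives
$$\|g-\bar g\|^2\le3\sum_{x\in Z}(g(x)-\bar g)^2+8B\,\mathcal E(g).$$
Since $\gamma(Z)\ge1/2$ and $p_j\ge j^{-2}$, the sum over $Z$ is at most $2j^2\mathcal E(g)$. So the skeleton has gap at least $2c\,j^{-2}$ for an absolute constant $c>0$.

*Step 3: removing the weights.* Fix the skeleton and let $N\to\infty$. Replace each node $x$ by a clique $Q_x$ on $\lceil N\sqrt{w(x,x)}\rceil$ nodes. For $x\sim y$, join each pair in $Q_x\times Q_y$ independently with probability
$$\frac{w(x,y)}{\sqrt{w(x,x)\,w(y,y)}}=\sqrt{\frac{K(x,y)K(y,x)}{K(x,x)K(y,y)}}<1.$$
Call the resulting graph $H$. By Chernoff bounds and a fourth-moment estimate, the following hold with probability tending to $1$.

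- Every node of $Q_x$ has degree $(1+o(1))N\sqrt{m(x)/K(x,x)}$, and a fraction $K(x,y)+o(1)$ of its neighbors lies in $Q_y$.
- If $x$ and $y$ have a common neighbor, then so do any two nodes of $Q_x$ and $Q_y$.
- The adjacency matrix is within $o(N)$ of its expectation in operator norm.

By the first and third properties, the normalized adjacency matrix is within $o(1)$ of a block-constant matrix whose non-zero eigenvalues are those of $K$. So $\gamma(H)\ge cj^{-2}$ for large $N$.

The third property also gives a transport rule: two measures of equal mass on adjacent cliques, with atoms $O(1/N)$, can be coupled along edges up to mass $o(1)$. To see this, take a maximal partial coupling supported on edges. No edge joins the supports of the two leftover measures. Hence one of these supports has $o(N)$ nodes, and the leftover mass is $o(1)$.

*Step 4: curvature.* Let $u\sim v$ in $H$. Any mass can be moved from a neighbor of $u$ to a neighbor of $v$ at cost at most $3$ per unit. We may therefore ignore masses of size $o(1)$.

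If $u$ and $v$ lie in one clique, their measures share mass $3/4-o(1)$. So $W_1\le1$ for large $N$.

Suppose $uv$ lies over an edge $xy$ of $Z$. Move mass $1-p_j-\varepsilon$ from $Q_x$ to $Q_y$, and mass $(1-\varepsilon)p_j$ along the matching of Proposition 4.5. Both moves cost $1$ per unit. The remaining mass is at most $2\varepsilon$, so $W_1\le1+4\varepsilon+o(1)$.

By symmetry, it remains to treat $u\in Q_i$ and $v\in Q_{i+1}$ with $0\le i<j$. Let $Q_{j+1}$ denote the union of the cliques of the $Z$-neighbors of $o_+$. Put $t=q_i-q_{i+1}\in[0,q_{i+1}/2]$, so that $p_{i+1}=p_i-t+\varepsilon$.

Every neighbor of $u$ in $Q_{i+1}\setminus\{v\}$ is a neighbor of $v$. Moreover $\deg u/\deg v\ge\sqrt{3q_{i+1}/(4p_i)}-o(1)$ and $p_i\ge q_{i+1}$. So, up to $o(1)$, the two measures share in $Q_{i+1}$ the mass
$$p_i\min\Big\{1,\frac{\deg u}{\deg v}\Big\}\ \ge\ \tfrac{\sqrt3}2\,q_{i+1}\ >\ t.$$
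Leave mass $t$ in place there, and move the rest as follows.

| From | To | Mass | Cost per unit |
|---|---|---|---|
| $Q_{i-1}$ | $Q_i$ | $q_{i+1}$ | $1$ |
| $Q_{i-1}$ | $Q_{i+1}$ | $t$ | $2$ |
| $Q_i$ | $Q_{i+1}$ | $1-p_i-q_i-\varepsilon$ | $1$ |
| $Q_i$ | $Q_{i+2}$ | $\varepsilon$ | $2$ |
| $Q_{i+1}$ | $Q_{i+2}$ | $p_i-t$ | $1$ |

This plan has the required marginals and total cost $1+\varepsilon+o(1)$. Hence $\kappa\ge-5\varepsilon$ on $H$ for large $N$.

*Step 5: the input graph.* Choose in advance one root in each clique. Let $G$ join each root to the other nodes of its clique and to the roots of adjacent cliques.

The event that $H$ contains all edges between roots of adjacent cliques has a positive probability independent of $N$. So we may assume $G\subset H$ together with all the properties above. Then $H$ is a rewiring of range $3$.

The edge between the roots of $Q_0$ and $Q_1$ lies on a cycle of $G$, so $H$ winds around it. Every such cycle has length greater than $2j\ge15$, so this edge is a local bridge.

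The ball of radius $L$ about the root of $Q_0$ meets a number of cliques bounded in terms of $j$ and $L$. Each clique has mass at most $(1+o(1))/|Z|$. If $Z$ was chosen large enough, condition (i) holds. ∎

### A.7 Proof of Theorem 4.7

If $\varepsilon>1/27$, the bound exceeds $1$. Otherwise put $j=\lfloor\varepsilon^{-1/3}\rfloor\ge3$.

The graph $H$ has bounded degree. Take a function witnessing the hypothesis on $G$ and compose it with $a$. This gives $h:V\to\mathbb R$ with $\sum_{x\sim y}|h(x)-h(y)|^p<\infty$. Since $a$ is surjective, $h-c\notin\ell^p$ for every $c$.

Suppose that
$$(1-\lambda_0)^{2/p}<1-3.9j^{-2}.\tag{10}$$
For $s\in\mathbb R$ put $f^s_k=T^kf_{\{h>s\}}$. For fixed $x$ and $k$, the value $f_k^s(x)$ is a step function of $s$. Define
$$\Psi_k(x)=\int_{\mathbb R}\Phi(f^s_k(x))\,ds,\qquad\Psi=\sum_{k\ge0}\Psi_k.$$

The value $\Psi_0(x)$ is at most the oscillation of $h$ on the ball of radius $j$ about $x$. Since the degrees are bounded, $\Psi_0\in\ell^p$. Integrating Lemma 4.1(b) gives
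$$(1-3.9j^{-2})\,\Psi_{k+1}\le P\Psi_k.$$
By interpolation between $\ell^2(m)$ and $\ell^\infty$, the norm of $P$ on $\ell^p(m)$ is at most $(1-\lambda_0)^{2/p}$. So (10) implies $\Psi\in\ell^p$.

Let $E_x$ be the set of $s$ such that $|f^s_k(x)|\le1$ for some $k$. Its Lebesgue measure is at most $2\Psi(x)$. For $s\notin E_x$, the sign of $f^s_k(x)$ never changes, because each step has size at most $2$. This sign is positive exactly when $h(x)>s$.

Since $\Psi$ is finite, for almost every $s$ we have $|f^s_k|\to j$ at every node. Fix $x,y$ and a path between them. As $f_k^s$ is $1$-Lipschitz, its sign is constant along this path for all large $k$. Therefore almost every $s$ between $h(x)$ and $h(y)$ lies in $E_x\cup E_y$, and
$$|h(x)-h(y)|\le2\Psi(x)+2\Psi(y)\qquad\text{for all }x,y\in V.$$

Along an enumeration of $V$ we have $\Psi\to0$. So $h$ converges to a constant $c$, and $|h-c|\le2\Psi\in\ell^p$. This contradicts the choice of $h$.

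Thus (10) fails. Bernoulli's inequality now gives
$$\lambda_0\le\frac p2\cdot\frac{3.9}{j^2}\le2p\,(4/3)^2\,\varepsilon^{2/3}\le5p\,\varepsilon^{2/3}.\qquad∎$$

### A.8 Proof of Corollary 5.1

With probability tending to $1$, every ball of radius $R$ in $G$ contains at most one cycle (Lubetzky & Sly, 2010, Lemma 2.1). A ball of radius $s$ has at most $3(D-1)^s$ nodes, so a ball of radius $R/2$ has at most $3n^{1/10}$. If no node has mass above $n^{-1/2}$, Corollary 4.4 applies for large $n$.

For an unweighted rewiring on the same nodes, we may assume $20r\le R$, since otherwise the bound exceeds $2$. Then all degrees are at most $3n^{1/100}$. So every node has mass at most $3n^{-99/100}\le n^{-1/2}$ for large $n$. ∎

### A.9 Proof of Proposition 5.2

Cheeger's inequality (Sinclair & Jerrum, 1989) gives a set $U$ with $0<\nu(U)\le1/2$ and
$$\sum_{x\in U,\ y\notin U}w(x,y)\le\sqrt{2\gamma}\;m(U).$$
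By induction on $k$, we have $|\mathbf X^k_x-\mathbf Y^k_x|\le P^k\mathbf 1_{V\setminus U}(x)$.

The quantity $\sum_{x\in U}\nu(x)P^k\mathbf 1_{V\setminus U}(x)$ is the probability that the stationary walk is in $U$ at time $0$ and outside $U$ at time $k$. Such a walk leaves $U$ at one of its $k$ steps. Each step does so with probability at most $\sqrt{2\gamma}\,\nu(U)$. Summing over the steps and dividing by $\nu(U)$ proves the claim. ∎
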